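\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cite}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Approximation by Spiking Neural Networks with Alpha Synaptic Function: Causality, Minimal Depth and Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A network that answers with the time of a spike should answer early and use few neurons. However, the universal approximation theorem of Com\c{s}a et al.\ for networks with alpha synaptic function covers only answers given long after the last input. It uses two hidden layers and, for a Lipschitz function of $n$ inputs and accuracy $\epsilon$, order $\epsilon^{-n}$ neurons. We improve the latency, the depth and the size, without changing the model. We show that a continuous function can be approximated if and only if it is causal, and that one hidden layer is then enough. We also show that two hidden layers and $O(\epsilon^{-n/2}/\sqrt{\log(1/\epsilon)})$ neurons, pulses included, approximate every causal Lipschitz function of $n\ge3$ inputs. These networks have polynomially bounded weights and tolerate polynomially small noise. Their size is optimal up to a constant factor among networks of any fixed depth, even if those may use exponentially large weights and need only tolerate exponentially small noise. On the functions covered by the original theorem, the exponent $n/2$ is attained and is optimal in this sense for $n=1$ and $n=2$ as well.
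\end{abstract}

\section{Introduction}

In a temporal code, the value computed by a neuron is also the moment at which that value becomes available. Spiking networks can therefore reach a decision before all of their inputs have arrived. The same feature restricts what they can compute, since a spike cannot depend on later events. An approximation theory for such networks should say which input--output timings are attainable, and how many neurons they cost.

Com\c{s}a et al.~\cite{Comsa} studied networks in which each neuron spikes at most once, synapses respond with the alpha function $te^{-\tau t}$, and input-independent pulses act as biases. They proved that two hidden layers approximate any continuous function from $[0,1]^n$ to $(2+2/\tau,\infty)$. For Euclidean Lipschitz constant $K$ and accuracy $\epsilon$, their bound on the number of neurons is $(3K\sqrt n/\epsilon)^n(4n+3)+1$. They also observed that causality forces some restriction on the target function. Their theorem does not reach the early decisions that they saw in trained networks.

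Universality in temporal coding goes back to Maass~\cite{Maass97}, who simulated sigmoidal networks with noisy spiking neurons. Most later quantitative work uses a synaptic response that grows linearly and never decays. Such neurons can emulate ReLU networks~\cite{Stanojevic,Singh}. With positive weights and with affine maps added at the input and output, they attain optimal rates for smooth functions in terms of the number of nonzero parameters~\cite{Neuman}. For other neuron models, there are grid-based approximation bounds in discrete time~\cite{Nguyen} and representation theorems for causal maps of spike trains with finite memory~\cite{Hundrieser}. Bounds can also be transferred between single-spike and multi-spike networks~\cite{Dold}. For the alpha function with raw spike times as inputs and output, we know of no stronger approximation theorem than that of~\cite{Comsa}.

Conventional networks suggest that far fewer neurons should suffice, because $N$ neurons can have order $N^2$ synapses. Threshold circuits compute every Boolean function of $k$ bits with $O(\sqrt{2^k/k})$ gates~\cite{Nechiporuk,Lupanov73}. ReLU networks of width $N$ and sufficiently large fixed depth approximate Lipschitz functions with error $O((N^2\log N)^{-1/n})$~\cite{Shen}, and emulation offers a route from such bounds to spiking neurons with linear response. However, these constructions use more than two hidden layers, their signals do not decay, and they have the whole input available from the start.

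Here we determine exactly which continuous functions the alpha model can approximate: they are the causal ones, and one hidden layer suffices for all of them. We then reduce the number of neurons to less than the square root of its previous order, for all causal Lipschitz functions of at least three inputs and with only two hidden layers. The target is stored in the weights leaving the pulses, and is read out while the inputs are still arriving. Finally, we prove a matching lower bound for noise-tolerant networks of any fixed depth.

\section{Methods}

\subsection{Alpha activation function}

We use the model of~\cite{Comsa}. Fix $\tau>0$, and let $\alpha(t)=te^{-\tau t}$ for $t>0$ and $\alpha(t)=0$ otherwise. This function is $1$-Lipschitz and takes values in $[0,1/\tau]$. A network has $n$ inputs, which spike at times $x=(x_1,\dots,x_n)\in[0,1]^n$, followed by hidden layers and one output neuron. It also has \emph{pulses}, which spike at fixed nonnegative times. A hidden or output neuron $v$ receives spikes from the preceding layer and from the pulses, through real weights and without delays. Its potential is
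\[
V_v(t)=\sum_u w_{uv}\,\alpha(t-t_u).
\]
It spikes at the first time $t_v$ at which $V_v$ reaches the threshold, and $t_v=\infty$ if there is no such time. By scaling the weights, we take the threshold to be $1$. The network computes the spike time of its output neuron. Its \emph{size} is the number of non-input neurons, pulses included.

\subsection{Temporal coding and causality}

Write $a\wedge t=\min(a,t)$, applied coordinatewise to vectors. The vector $x\wedge t$ records what has been seen of the input before time $t$. We call $f:[0,1]^n\to[0,\infty)$ \emph{causal} if, for all $x,y$ and all $t\ge0$,
\begin{equation}\label{eq:causal}
x\wedge t=y\wedge t\quad\Longrightarrow\quad f(x)\wedge t=f(y)\wedge t .
\end{equation}
Every function with $f(x)\ge\max_i x_i$ is causal: if $x\ne y$ and $x\wedge t=y\wedge t$, then both vectors have a coordinate that is at least $t$. This includes every $f\ge1$, and hence every function treated in~\cite{Comsa}. The minimum and the other order statistics of the inputs are also causal.

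Lipschitz constants refer to the maximum norm. A Euclidean constant $K$ gives a constant $K\sqrt n$ in this norm. We write $\log$ for the binary logarithm.

\subsection{Noise and precision}

Following Maass~\cite{Maass97}, we allow arbitrary bounded disturbances of the potentials. An \emph{$\eta$-run} on input $x$ assigns times $t_v\in[0,\infty]$ to the hidden and output neurons so that
\begin{equation}\label{eq:run}
V_v(t)\le1+\eta\ \text{ for all }t<t_v,\qquad V_v(t_v)\ge1-\eta\ \text{ if }t_v<\infty .
\end{equation}
The noise-free spike times always form an $\eta$-run. For $b\ge1$, a network \emph{approximates $f$ within $\epsilon$ with precision $b$} if its weights lie in $[-2^b,2^b]$ and, for every $x$, the output of every $2^{-b}$-run differs from $f(x)$ by less than $\epsilon$. This requirement becomes weaker as $b$ grows.

\subsection{Synchronisation pulses as a clock}

Our constructions are described in an auxiliary model. A \emph{clocked network} is layered, has no pulses, and comes with a finite set of positive times called \emph{ticks}. Each non-input neuron has a \emph{signal} $U(t)=\sum_u w_u\alpha(t-t_u)$, summed over the preceding layer. It also has a list of \emph{tests} $(s,c)$, with distinct ticks $s$ and real levels $c$. Informally, it spikes at its first test with $U(s)\ge c$.

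Formally, a \emph{$\gamma$-schedule} assigns to each such neuron a time $t_v$, which is the tick of one of its tests or $\infty$. We require $U(s)\le c+\gamma$ for its tests with $s<t_v$, and $U(s)\ge c-\gamma$ for the test with $s=t_v$. A test is \emph{decided} if $|U(s)-c|>\gamma$. At a decided test, a neuron that is still silent spikes exactly when $U(s)>c$. Lemma~\ref{lem:clock} shows that three pulses per tick, shared by all neurons, turn a clocked network into a spiking network.

\section{Results}

All proofs are in Appendix~\ref{apx}.

\subsection{Causal functions}

\begin{theorem}\label{thm:causal}
For a continuous function $f:[0,1]^n\to[0,\infty)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ is causal;
\item[(ii)] $f$ is a uniform limit of functions computed by spiking networks;
\item[(iii)] $f$ is a uniform limit of functions computed by spiking networks with one hidden layer.
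\end{enumerate}
Networks without a hidden layer do not approximate all continuous causal functions.
\end{theorem}

In particular, the latency $2+2/\tau$ can be replaced by $1$ for every decay constant. No smaller constant works for all functions, since $c+1-x_1$ is not causal when $0\le c<1$.

\subsection{Number of neurons}

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $K\ge1$ and $0<\epsilon\le1$. Every causal $K$-Lipschitz function $f:[0,1]^n\to[0,\infty)$ is approximated within $\epsilon$ by a spiking network with two hidden layers and size at most
\[
C\left(\sqrt{\frac{n\,(19K/\epsilon)^n}{\log(2K/\epsilon)}}+\frac{nK}{\epsilon}\right),
\]
where $C$ is an absolute constant. The approximation has precision $C'\log(2K/\epsilon)$, where $C'$ depends only on $n$, $\tau$ and an upper bound for $f$.
\end{theorem}

The network maintains a planned answer, namely the value that $f$ would take if all missing inputs arrived at time $1$. Each arrival causes a correction to be looked up and added to this plan. The output neuron spikes when the current time overtakes the plan.

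For a single input, a separate construction gives the square root on the functions treated in~\cite{Comsa}.

\begin{theorem}\label{thm:one}
As $\epsilon\to0$, every $K$-Lipschitz function $f:[0,1]\to(2+2/\tau,\infty)$ is approximated within $\epsilon$, with precision $O(\log(1/\epsilon))$, by a network with one hidden layer and size $O(\epsilon^{-1/2})$. The constants depend only on $\tau$, $K$ and an upper bound for $f$.
\end{theorem}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $n,K,L,b\ge1$ and $0<\epsilon\le1$, where $L=\infty$ is allowed. There is a $K$-Lipschitz function $f:[0,1]^n\to[3+2/\tau,\,7+2/\tau]$ with the following property. If a network of size $N$ with at most $L$ hidden layers approximates $f$ within $\epsilon$ with precision $b$, then
\[
N^2\ \ge\ \frac{c\,(K/\epsilon)^n}{\min\{\,b+\log(2K/\epsilon),\ L^2\log(2bK/\epsilon)\,\}},
\]
where $c>0$ depends only on $n$ and $\tau$.
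\end{theorem}

At fixed depth, the precision enters only through $\log b$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the following.

\begin{corollary}
Fix $n\ge3$, $K\ge1$, a finite $L\ge2$, $T\ge7+2/\tau$ and $a>0$. Let $C'\log(2K/\epsilon)\le b\le\epsilon^{-a}$. The least size with which networks with at most $L$ hidden layers approximate every causal $K$-Lipschitz $f\le T$ within $\epsilon$ with precision $b$ is
\[
\Theta\!\left(\frac{\epsilon^{-n/2}}{\sqrt{\log(1/\epsilon)}}\right)\qquad(\epsilon\to0).
\]
If also $b=O(\log(1/\epsilon))$, the same holds with no restriction on depth.
\end{corollary}

\section{Discussion}

We have shown that the decay of the alpha function imposes no waiting time: causality is the only obstruction to approximating a continuous function. Early answers also cost nothing in the order of the worst-case size. The hard functions in Theorem~\ref{thm:lower} all answer after time $2+2/\tau$, while the matching upper bound holds for all causal targets. Since each neuron spikes at most once, our size bounds also bound the number of spikes per input.

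Some questions remain open. The lower bound does not cover noise-free networks with unrestricted real weights. For $n=1$ and $n=2$, the upper and lower bounds differ by a factor of $\sqrt{\log(1/\epsilon)}$, and for $n=1$ our size bound is proved only for targets above $2+2/\tau$. Finally, the constructions rely on cancellation between large excitatory and inhibitory weights. We make no claim that backpropagation finds them.

\appendix
\section{Appendix}\label{apx}

\subsection{Clocked networks}

The use of auxiliary spikes to make a neuron act as a threshold gate goes back to Maass~\cite{Maass96}. With the alpha function, three spikes produce a potential of compact support:
\begin{equation}\label{eq:hat}
H_{s,\delta}(t)=\frac{e^{\tau\delta}\alpha(t-s+\delta)-2\alpha(t-s)+e^{-\tau\delta}\alpha(t-s-\delta)}{\delta}
=e^{-\tau(t-s)}\Big(1-\frac{|t-s|}{\delta}\Big)_+ .
\end{equation}
If $\tau\delta\le1$, this function increases on $[s-\delta,s]$ and decreases on $[s,s+\delta]$, so its maximum is $H_{s,\delta}(s)=1$.

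\begin{lemma}\label{lem:clock}
Consider a clocked network with $R$ ticks, and let $\gamma,\delta_0>0$. Let $Q\ge2$ be an upper bound for $\tau$, $1/\tau$, $1/\gamma$, $1/\delta_0$, the absolute levels, and the sum of the absolute weights into any neuron. Suppose that the ticks are at least $1/Q$ away from each other and from $0$, and put $\eta=1/(8Q^3)$. There is a spiking network with the same neurons, $3R$ pulses and weights bounded by $1/\eta$, each of whose $\eta$-runs becomes a $\gamma$-schedule after moving the hidden and output spikes by at most $\delta_0$.
\end{lemma}

\begin{proof}
Put $\lambda=\delta=1/(4Q^2)$, and place pulses at $s-\delta$, $s$ and $s+\delta$ for each tick $s$. Give each neuron the potential
\[
V(t)=\lambda\widetilde U(t)+\sum_{\text{its tests }(s,c)}(1-\lambda c)H_{s,\delta}(t),
\]
where $\widetilde U$ is its signal evaluated on the actual spike times. The weights are bounded by $9Q^2\le1/\eta$. As $|\lambda\widetilde U|\le1/4$, the neuron can spike only in the disjoint windows $[s-\delta,s+\delta]$ of its tests. Move each spike to the centre of its window, and let $U$ be the resulting signal. Then $|\widetilde U(t)-U(s)|\le2Q\delta\le\gamma/2$ whenever $|t-s|\le\delta$. Also $\eta/\lambda\le\gamma/2$.

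If the neuron spikes at a time $t$ in the window of $(s,c)$, then $1-\eta\le\lambda\widetilde U(t)+1-\lambda c$, so $U(s)\ge c-\gamma$. If it is still silent after that window, then $1+\eta\ge V(s)=\lambda\widetilde U(s)+1-\lambda c$, so $U(s)\le c+\gamma$.
\end{proof}

\subsection{One hidden layer}

Consider the functions $(t,x)\mapsto\sum_j v_j\alpha(t-t_j(x))$, where the $t_j(x)$ are the noise-free spike times of finitely many neurons fed by inputs and pulses. They form a linear space. Let $\mathcal V$ be its closure in the uniform norm on $[0,\infty)\times[0,1]^n$.

\begin{lemma}\label{lem:dense}
If $s\ge0$ and $F$ is continuous with $F(x)=F(x\wedge s)$ for all $x$, then $F(x)\alpha(t-s)\in\mathcal V$.
\end{lemma}

\begin{proof}
Fix $0<u<u'$ and $w\in\mathbb R^n$, and let $U(t)=\sum_i w_i\alpha(t-x_i)$. We first show that, for smooth $g_1,g_2$,
\begin{equation}\label{eq:product}
g_1(U(u))\,g_2(U(u'))\,\alpha(t-u')\in\mathcal V .
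\end{equation}
Choose $D$ with $|U|\le D-1$ for all $t$ and $x$, and levels $-D=c_0<\dots<c_J=D$ with spacing $\sigma$. On the range of $U$, up to errors $O(\sigma)$, we can write $g_1(y)$ as $\sum_k\beta_k\mathbf 1[y<c_k]$ and $g_2(y)$ as $\sum_l\beta'_l\mathbf 1[y\ge c_l]$. Here $\beta_J=g_1(D)$ and $\beta'_0=g_2(-D)$. The other coefficients are differences of values at consecutive levels, so they are $O(\sigma)$, and $\sum|\beta_k|+\sum|\beta'_l|=O(1)$.

For each pair $(k,l)$, take two clocked neurons with signal $U$. The first has tests $(u,c_k)$ and $(u',c_l)$, and outgoing weight $\beta_k\beta'_l$. The second has only the test $(u,c_k)$, and the opposite outgoing weight. If both tests are decided, any spikes at $u$ cancel, and the pair contributes
\[
\beta_k\beta'_l\,\mathbf 1[U(u)<c_k]\,\mathbf 1[U(u')\ge c_l]\,\alpha(t-u').
\]
Take $\gamma<\min(1,\sigma/2)$. For each $x$, the undecided tests involve at most one $k$, which is not $J$, and at most one $l$, which is not $0$. The affected pairs thus have total absolute weight $O(\sigma)$. Applying Lemma~\ref{lem:clock}, and letting first $\delta_0$ and then $\sigma$ tend to zero, proves~\eqref{eq:product}.

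Next, define
\[
\psi(y)=\frac{e^{\tau u'}\alpha(u'-y)-e^{\tau u}\alpha(u-y)}{u'-u}.
\]
This function is nonnegative, equals $e^{\tau y}$ for $y\le u$, and vanishes for $y\ge u'$. The function $\exp(\sum_i w_i\psi(x_i))$ is a product of the kind in~\eqref{eq:product}. By the Stone--Weierstrass theorem, used as for conventional networks~\cite{Hornik}, the exponentials $e^{w\cdot z}$ span a dense space of continuous functions on any cube. Hence $G(\psi(x_1),\dots,\psi(x_n))\,\alpha(t-u')\in\mathcal V$ for every continuous $G$.

Choose a continuous $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=s\wedge1$ and $\varphi(e^{\tau y})=y\wedge s$ for $y\in[0,1]$. Put $G(z)=F(\varphi(z_1),\dots,\varphi(z_n))$, so that $|G|\le\|F\|_\infty$. If $s<u$, then $G(\psi(x_1),\dots,\psi(x_n))=F(x)$ unless some $x_i$ lies in $(u,u')$. Average the resulting elements of $\mathcal V$ over $R$ disjoint intervals $[u,u']\subset(s,s+\zeta)$. Each $x$ is exceptional for at most $n$ of them. The average therefore differs from $F(x)\alpha(t-s)$ by at most $\|F\|_\infty(\zeta+2n/(\tau R))$, which can be made arbitrarily small.
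\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:causal}]
Clearly (iii) implies (ii). The potential of a neuron on $[0,t]$ depends only on the truncated times $t_u\wedge t$. By induction over the layers, $x\wedge t$ determines every $t_v\wedge t$. Condition~\eqref{eq:causal} passes to limits, so (ii) implies (i).

Assume (i), and let $0<h\le1/\tau$. The function $F_k(x)=2\min\{1,(kh-f(x))_+/h\}$ depends only on $f(x)\wedge kh$, and hence only on $x\wedge kh$. The three spikes that form $H_{kh+h/2,\,h/2}$ occur no earlier than $kh$. Lemma~\ref{lem:dense} therefore gives
\[
\sum_{1\le k\le 2+\max f/h}F_k(x)\,H_{kh+h/2,\,h/2}(t)\in\mathcal V .
\]
This sum vanishes for $t\le f(x)$. It equals $2$ at $t=kh+h/2$, where $k$ is least with $kh\ge f(x)+h$. An output neuron whose potential is within $1/2$ of the sum thus spikes in $(f(x),f(x)+3h)$. This proves (iii).

Finally, let $f(x)=2+1/\tau+|x_1-1/2|$, and suppose that a network without hidden layers has error below $1/4$. Fix $x_2,\dots,x_n$, and let $t$ be the output for $x_1=1/2$. Since $t>1+1/\tau$, the potential at time $t$ is monotone in $x_1$. The output is then at most $t$ for $x_1=0$ or for $x_1=1$, a contradiction.
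\end{proof}

\subsection{Two hidden layers}

Let $n\ge2$, let $m\ge16$ be an integer, and put $h=1/m$ and $\mu=he^{-3\tau}/4$. We build a clocked network and consider any $\gamma$-schedule with $\gamma\le\mu/16$.

The first layer has neurons $(i,r)$ for $1\le i\le n$ and $0\le r\le2m+4$. Neuron $(i,r)$ has the single test $(a_r,-\mu/2)$, where $a_r=(r+1)h/2$. Its signal is $-\alpha(t-x_i)$ for $r\ge1$, and $0$ for $r=0$. It must spike if $r=0$ or $x_i\ge a_r$. It cannot spike if $r\ge1$ and $x_i\le a_{r-1}$, since its signal at $a_r$ is then at most $-2\mu$. The neurons that spike are therefore those with $r\le\rho_i$, for some $\rho_i$. The \emph{cell} $q_i=\lfloor\rho_i/2\rfloor\in\{0,\dots,m\}$ satisfies
\begin{equation}\label{eq:cell}
q_ih\le x_i<q_ih+3h/2 .
\end{equation}

For $0\le k\le m$, \emph{slot $k$} is the time interval from $T_k=a_{2k+2}+h/4$ to $T_k+h/4=(k+2)h$. Second-layer signals at time $T_k$ depend only on the \emph{state} $\rho'=\rho\wedge(2k+2)$. The \emph{visible cells} are $p_l=\lfloor\rho'_l/2\rfloor=q_l\wedge(k+1)$. We regard every vector in $\{0,\dots,2k+2\}^n$ as a possible state in slot $k$.

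Fix two indices $i\ne j$ and an integer $P\ge1$. A \emph{segment} in slot $k$ is a set of vectors $p\in\{0,\dots,k+1\}^n$ in which $p_i=k$, $p_j$ runs through an interval, and the other coordinates are fixed. A \emph{detector} consists of a \emph{mask} $A\subseteq\{0,\dots,m+1\}$ and, for each slot, at most $P$ disjoint segments. It \emph{accepts} $p$ in slot $k$ if $p$ lies in one of the segments of that slot and $p_j\in A$.

\begin{lemma}\label{lem:detector}
Every detector is realised by three second-layer neurons in the following sense. At each time $t=(k+2)h$, with $k\ge0$ an integer, their joint contribution to the output signal is $-e^{-\tau t}$ if $q_i\le k$ and the visible cells were accepted in slot $q_i$. Otherwise it is $0$. All detectors, for all $i$ and $j$, can use the same $(m+1)(4P+1)$ ticks inside the slots. The weights, the levels and the reciprocal distances of these ticks from each other and from the ends of the slots are bounded by $(mP)^{O(1)}$, with an exponent depending only on $n$ and $\tau$.
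\end{lemma}

\begin{proof}
We first build a signal under which each masked segment becomes an interval. Let $t_{l,r}$ be the spike time of neuron $(l,r)$, let $(\omega_0,\omega_1,\omega_2)=(1,-2,1)$, and put
\[
Z_l(t)=\sum_{y=1}^{m+1}\alpha(t-t_{l,2y}),\qquad
\Gamma(t)=\sum_{\substack{0\le y\le m+1\\ y\notin A}}\ \sum_{r=0}^{2}\omega_r\,e^{-\tau a_{2y+r}}\alpha(t-t_{j,2y+r}).
\]
The value $Z_l(T_k)\in[0,3(m+1)]$ depends only on $p_l$, and grows by at least $\mu$ when $p_l$ grows by one. In $\Gamma(T_k)$, the inner sum vanishes for $y>p_j$, as none of its spikes has occurred. It also vanishes for $y<p_j$, as it is a second difference of an affine function. For $y=p_j$ it is $e^{-\tau T_k}(T_k-a_{2y})$ if $\rho'_j=2y$, and $e^{-\tau T_k}(a_{2y+2}-T_k)$ if $\rho'_j=2y+1$. In the latter case $y\le k$. Hence $\Gamma(T_k)=0$ if $p_j\in A$, and $\mu\le|\Gamma(T_k)|\le3$ otherwise.

List the indices other than $i$ as $l_0=j,l_1,\dots,l_{n-2}$. With $B=1+6(m+1)/\mu$, give all three neurons the signal
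\[
U=\sum_{r=0}^{n-2}B^rZ_{l_r}+B^{n-1}\Gamma-B^nZ_i .
\]
Between two states in slot $k$, the terms with powers below $B^r$ change $U(T_k)$ by at most $\mu B^r/2$ in total. The values $U(T_k)$ therefore have these properties:
\begin{enumerate}
\item[(a)] Every state with $p_i=k+1$ lies at least $\mu/2$ below every state with $p_i=k$.
\item[(b)] For states with $p_i=k$ and $p_j\in A$, the value depends only on $p$. It increases in steps of at least $\mu/2$ along the lexicographic order of $(p_{l_{n-2}},\dots,p_{l_0})$.
\item[(c)] A state with $p_i=k$ and $p_j\notin A$ lies at least $\mu/2$ above all states in (b), or at least $\mu/2$ below all of them.
\end{enumerate}
Discard segments with no accepted vector. For each remaining segment, let $[c_\nu,c'_\nu]$ be the smallest interval containing the values of its accepted vectors. Number these intervals from highest to lowest. Segments are intervals in the lexicographic order. By (b) and (c), the intervals $[c_\nu,c'_\nu]$ are thus at least $\mu/2$ away from each other and from every rejected state with $p_i=k$.

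We now choose the ticks. The absolute weights in $U$ sum to at most $\Omega=4(n+1)(m+2)B^n$. Put $\zeta=\mu/(8\Omega(4P+4))$. Slot $k$ has the final tick $T_k+(4P+1)\zeta$ and, for $1\le\nu\le P$, the ticks
\[
s^0_\nu=T_k+(4\nu-3)\zeta,\qquad s_\nu=T_k+(4\nu-1)\zeta,\qquad s_\nu^\pm=\tau^{-1}\ln(e^{\tau s_\nu}\pm y_\nu).
\]
Here $0<y_\nu\le\bar y=\min(1,\tau\zeta)/2$, which ensures $|s^\pm_\nu-s_\nu|\le\zeta$. For $t\ge s$ and $z=e^{\tau s}$, we have $\alpha(t-s)=e^{-\tau t}(tz-\tau^{-1}z\ln z)$. Taking a second difference in $z$ gives
\begin{equation}\label{eq:triple}
\alpha(t-s^-_\nu)-2\alpha(t-s_\nu)+\alpha(t-s^+_\nu)=-\frac{y_\nu^2}{\tau\xi}\,e^{-\tau t}\qquad(t\ge s_\nu^+),
\end{equation}
where $\xi\in[1/2,2e^{3\tau}]$ does not depend on $t$. The second difference is continuous in $y_\nu$, so we can choose $y_\nu$ to make $y_\nu^2/(\tau\xi)$ equal to $\kappa=\bar y^2/(2\tau e^{3\tau})$. Then $y_\nu^2\ge\kappa\tau/2$, which gives the required separation of the ticks.

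All three neurons have the tests $(s^0_\nu,c'_\nu+\mu/4)$. They have tests of level $c_\nu-\mu/4$ at $s^-_\nu$, $s_\nu$ and $s^+_\nu$, respectively. At the final tick, all three have a test whose level is $\mu/4$ below the least value of a state with $p_i=k$. Their outgoing weights are $(1,-2,1)/\kappa$.

From $T_k$ to the final tick, $U$ changes by at most $\mu/8$. All tests in slots $k\le q_i$ are therefore decided, with the same outcome as for $U(T_k)$. By (a), no neuron spikes in a slot $k<q_i$. In slot $q_i$, if the value lies in $[c_\nu,c'_\nu]$, the neurons spike at $s^-_\nu,s_\nu,s^+_\nu$, and~\eqref{eq:triple} applies. Otherwise they spike together, either at $s^0_\nu$ for the first interval below the value or at the final tick. Their contributions then cancel.
\end{proof}

Grouping short blocks of a table by their bit pattern is Lupanov's method for saving a logarithmic factor~\cite{Lupanov56}. There is an additional difficulty here: a detector has one mask for all slots, but different slots may need different patterns. We balance the load by relabelling the patterns at random.

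\begin{lemma}\label{lem:table}
For $0\le k\le m$, let $d_k$ be an integer-valued function on $\{p\in\{0,\dots,k+1\}^n:p_i=k\}$ with $|d_k|\le m$. Suppose that, along each line in direction $j$, all increments of $d_k$ except at most one have absolute value at most $2$. Put $\Lambda=(m+2)^{n-2}$. There are
\[
O\Big(m+\frac{\Lambda m}{P\log m}\Big)
\]
detectors, each with a coefficient in $[-2m,2m]$, such that $d_k(p)$ is the sum of the coefficients of the detectors that accept $p$ in slot $k$. The implied constant is absolute.
\end{lemma}

\begin{proof}
Each slot has at most $\Lambda$ lines. Write $d(y)$, $0\le y\le k+1$, for the values on one line. Let $S=\lceil\log(m+2)\rceil$, put $d^s(y)=d(2^s\lfloor y/2^s\rfloor)$ for $0\le s\le S$, and put $d^{S+1}=0$. Then $d=\sum_{s=0}^S(d^s-d^{s+1})$. The term with index $s$ is constant on dyadic intervals of length $2^s$. Its absolute value is at most $2m$, and is at most $2^{s+1}$ on all but at most one of these intervals. Expanding its positive and negative parts in binary gives
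\[
d=\sum_{(s,v)}v\,\chi_{s,v},
\]
where $|v|\le2m$ is a power of two and $\chi_{s,v}$ is $\{0,1\}$-valued and constant on the same intervals. There are $O(\log^2m)$ pairs $(s,v)$.

Let $\ell=\lfloor\frac14\log m\rfloor\ge1$. Group the dyadic intervals of length $2^s$ into consecutive \emph{blocks} of $\ell$ intervals, in the same way on all lines and in all slots. There are at most $m+2$ block positions $u$. On each block, $\chi_{s,v}$ has a pattern in $\{0,1\}^\ell$, padded with zeros beyond the end of the line. The number of nonzero patterns on a line is at most $J_{s,v}$, where $J_{s,v}=1+(m+2)/(\ell2^s)$ if $|v|\le2^{s+1}$, and $J_{s,v}=1$ otherwise. Since $\sum_s(s+2)2^{-s}$ converges, $\sum_{s,v}J_{s,v}=O(m/\log m)$.

Fix $(s,v)$, and choose independent uniform strings $r_u\in\{0,1\}^\ell$. Assign a block at position $u$ with nonzero pattern $\pi$ to the \emph{class} $\pi\oplus r_u$. Define the mask of class $a$ to have pattern $a\oplus r_u$ at each position $u$. On every block of class $a$, the function $\chi_{s,v}$ is then the indicator of this mask.

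For given $k$ and $a$, the number of blocks of class $a$ in slot $k$ is a sum of at most $m+2$ independent variables in $[0,\Lambda]$, one for each position. Its mean is at most $\Lambda J_{s,v}2^{-\ell}$. By Hoeffding's inequality~\cite{Hoeffding}, it exceeds its mean by more than $\Lambda\sqrt{(m+2)\ln m}$ with probability at most $m^{-2}$. There are at most $(m+1)m^{1/4}<m^2$ pairs $(k,a)$, so some choice of the strings avoids all of these events.

For each class, distribute its blocks as segments among detectors with the mask of that class and coefficient $v$, using at most $P$ blocks per detector in each slot. The pair $(s,v)$ needs at most
\[
2^\ell+\frac{\Lambda}{P}\Big(J_{s,v}+2^\ell\sqrt{(m+2)\ln m}\Big)
\]
detectors. Summing over $(s,v)$ and using $2^\ell\le m^{1/4}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $m=\lceil16K/\epsilon\rceil$ and $\Delta=\lceil K\rceil h$. Then $m+2\le19K/\epsilon$ and $h\le\Delta\le\epsilon/8$. For $q\in\{0,\dots,m\}^n$, put $\Phi(q)=\lfloor f(hq)/\Delta\rfloor$, and let $\Phi_0=\Phi(m,\dots,m)$. Changing one coordinate by one changes $\Phi$ by at most one.

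Fix $i$, and choose any $j\ne i$. Given $p$ with $p_i=k$, call an index $l$ \emph{earlier} if $(p_l,l)<(k,i)$ lexicographically. Let $p^-$ agree with $p$ at the earlier indices and equal $m$ elsewhere. Let $p^+$ be $p^-$ with coordinate $i$ changed to $k$, and define $d_k(p)=\Phi(p^+)-\Phi(p^-)$. Then $|d_k|\le m$. Along a line in direction $j$, the increments have absolute value at most $2$ while $j$ is earlier, and vanish once it is not. There is at most one step between these two ranges. Lemma~\ref{lem:table} thus applies.

For each $i$, realise the resulting detectors by Lemma~\ref{lem:detector}, and multiply their outgoing weights by their coefficients. Let $q^{(k)}$ be $q$ with every coordinate larger than $k$ replaced by $m$. Taken in the order of the pairs $(q_i,i)$, the contributions of the inputs with $q_i\le k$ telescope. The output signal at $t=(k+2)h$ is therefore
\[
e^{-\tau t}\big(\Phi_0-\Phi(q^{(k)})\big).
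\]
Every multiple $t=\nu\Delta$ in $[\min f+2\Delta,\max f+7\Delta]$ has this form, and there are at most $m+6$ such multiples. At each of them, give the output neuron a test of level $e^{-\tau t}(\Phi_0-\nu+7/2)$. Take $\gamma=\min\{\mu/16,\,e^{-\tau(\max f+1)}/4\}$. The test is then decided, and succeeds exactly when $\Phi(q^{(k)})\le\nu-4$.

Let $x^{(k)}$ be $x$ with $x_i$ replaced by $1$ whenever $q_i>k$. By~\eqref{eq:cell}, the replaced coordinates are at least $t-h$, and $\|x^{(k)}-hq^{(k)}\|_\infty\le3h/2$. Causality and the Lipschitz condition give
\[
f(x^{(k)})\wedge(t-h)=f(x)\wedge(t-h),\qquad
-\tfrac32\Delta\le f(x^{(k)})-\Delta\Phi(q^{(k)})<\tfrac52\Delta .
\]
If the test succeeds, then $f(x^{(k)})<t-\frac32\Delta<t-h$, so $f(x)=f(x^{(k)})<t$. Conversely, if $t\ge f(x)+\frac{11}2\Delta$, then $f(x^{(k)})=f(x)$, so $\Phi(q^{(k)})\le\nu-4$ and the test succeeds. In every $\gamma$-schedule, the output thus lies in $(f(x),f(x)+\frac{13}2\Delta)$. Lemma~\ref{lem:clock} with $\delta_0=\Delta/2$ gives a spiking network whose $\eta$-runs have error below $7\Delta<\epsilon$.

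There are $O(nm)$ first-layer neurons, $O(nm+n\Lambda m/(P\log m))$ second-layer neurons and $O(mP)$ pulses, with absolute constants. For $P=\lceil\sqrt{n\Lambda/\log m}\,\rceil$, the total is $O(nm+\sqrt{n(m+2)^n/\log m})$, as claimed. In Lemma~\ref{lem:clock} we can take $Q=m^{O(1)}$, with an exponent depending only on $n$, $\tau$ and an upper bound for $f$. This gives the stated precision.
\end{proof}

\subsection{A single input}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $s=5/4+1/\tau$, $t_0=3/2+2/\tau$, $E(t)=e^{-\tau(t-s)}$ and $a(t)=\tau(t-s)-1$. The function $F(x)=1/a(f(x))$ lies between two positive constants and has a Lipschitz constant $K'>0$. Let $m$ be large. Rounding the values $F(k/m)$ down to multiples of $K'/m$ gives a constant $F_0$ and numbers $\sigma_k\in\{0,\pm1\}$ with
\[
F(x)=F_0+\frac{K'}m\sum_{k=1}^m\sigma_k\mathbf 1[x<k/m]+O(1/m).
\]
Split the indices with $\sigma_k\ne0$ into $O(\sqrt m)$ groups, each with a common sign $\sigma$ and at most $\sqrt m$ members. Put $\zeta=m^{-2}$. For a group $k_0>\dots>k_{R-1}$, take a clocked neuron with signal $\alpha(t-x)$ and outgoing weight $\sigma K'/(m\zeta)$. Its tests are $(s+r\zeta,\ \alpha(s+r\zeta-k_r/m))$ for $r<R$, followed by $(s+R\zeta,-1)$.

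On $[0,1]$, the derivative of $x\mapsto\alpha(s+r\zeta-x)$ is at least a constant $c>0$. With $\gamma=c/(3m)$, at most one test in the whole layer is undecided. Each neuron thus spikes at $s+r\zeta$, where $r$ counts the indices $k$ in its group with $x<k/m$, except that one count may be wrong by one. Apply Lemma~\ref{lem:clock} with $\delta_0=m^{-3}$. All hidden spikes lie in $(1,s+1/8)$. For $t\ge t_0$ we have
\[
\alpha(t-s-r\zeta)=\alpha(t-s)+r\zeta\,a(t)E(t)+O(r^2\zeta^2).
\]
One pulse at $s$ cancels the terms $\alpha(t-s)$. The remaining output potential is $(F(x)-F_0)a(t)E(t)+O(1/m)$ for $t\ge t_0$.

Four more pulses, at $0$, $1$, $s+1/8$ and $t_0$, can add $E(t)\lambda(t)$ for any continuous piecewise affine $\lambda$ that has these knots and vanishes for $t\le0$. On $[1,s+1/8]$, let $\lambda$ be a negative constant of polynomial size in $m$, large enough to keep the potential nonpositive on $[0,s+1/8]$. For $t\ge t_0$, let $\lambda(t)=F_0a(t)-1$. The potential for $t\ge t_0$ is then
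\[
\tau E(t)F(x)\,(t-f(x))+O(1/m).
\]
It is negative at $t_0$. It is also nonpositive on $[s+1/8,t_0]$, where it equals $E(t)$ times an affine function. Multiply all weights into the output neuron by $m$. For a suitable constant $C$, the potential is nonpositive up to $f(x)-C/m$ and at least $2$ at $f(x)+C/m$. Taking $m$ of order $1/\epsilon$ finishes the proof, as the weights and the reciprocal noise level are polynomial in $m$.
\end{proof}

\subsection{Lower bound}

In this subsection, constants depend only on $n$ and $\tau$. Put $T=9+2/\tau$, $\eta=2^{-b}$ and $D=b+\log(2N)$. We replace each neuron by a piecewise polynomial circuit, and then count level by level as in Bartlett, Maiorov and Meir~\cite{Bartlett}. We use the following consequence of Warren's theorem~\cite{Warren,Goldberg}: $s\ge1$ polynomials of degree at most $d\ge1$ in $J$ real variables realise at most $(8eds)^J$ sign vectors in $\{-,0,+\}^s$.

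A \emph{capped run} uses times in $[0,T]$, with pulse times truncated at $T$. It satisfies~\eqref{eq:run}, except that the second condition is imposed only when $t_v<T$. Every capped run extends to an $\eta$-run: restore the pulses and, layer by layer, replace each time $T$ by the first $t\ge T$ with $V_v(t)\ge1$, or by $\infty$. This changes no potential on $[0,T]$. Consequently, if a network approximates $f\le T-2$ within $\epsilon\le1$ with precision $b$, the output of each capped run is also within $\epsilon$ of $f(x)$.

A \emph{circuit} has three kinds of gates: affine combinations with fixed coefficients, products of two values, and fixed univariate piecewise polynomials with $O(D)$ pieces and degree $O(D)$. The last kind includes step functions, so exact comparisons are available.

\begin{lemma}\label{lem:circuit}
There is a circuit of depth $O(1)$ with $(2N)^{O(1)}$ gates that takes at most $N+n$ weights $w_i\in[-2^b,2^b]$ and times $t_i\in[0,T]$, and returns a spike time that is admissible in a capped run for the potential $V(t)=\sum_iw_i\alpha(t-t_i)$.
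\end{lemma}

\begin{proof}
Suppose that $V$ first reaches $1$ at $t^*\le T$. As in~\cite{Comsa}, let $A=\sum_{i\in I}w_ie^{\tau t_i}$ and $B=\sum_{i\in I}w_it_ie^{\tau t_i}$, where $I=\{i:t_i<t^*\}$. Just before $t^*$, we have $V(t)=e^{-\tau t}(At-B)$. The left derivative at $t^*$ is nonnegative, so $A\ge\tau e^{\tau t^*}\ge\tau$. It follows that $t^*-B/A=e^{\tau t^*}/A\in(0,1/\tau]$, and that
\begin{equation}\label{eq:lambert}
t^*=B/A+\alpha^{-1}\big(e^{\tau B/A}/A\big).
\end{equation}
Here $\alpha^{-1}(y)=-W(-\tau y)/\tau$ inverts $\alpha$ on $[0,1/\tau]$, and $W$ is the principal branch of the Lambert function.

To evaluate~\eqref{eq:lambert} and $V$, we need $e^{\tau y}$ and $\alpha(y)$ on $[-T,T]$, $1/y$ on $[\tau,2^{O(D)}]$, and $\alpha^{-1}$ on $[0,1/(e\tau)]$. Extend each continuously by constants outside its interval. Each is then bounded and H\"older continuous with exponent $1/2$ and constant $O(1)$. For any fixed $C$, each is approximated within $2^{-CD}$ by a single gate:
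\begin{itemize}
\item For $e^{\tau y}$, and for $\alpha$ on $[0,T]$, use a Taylor polynomial.
\item For $1/y$, use Taylor polynomials at the midpoints of the intervals $[2^r\tau,2^{r+1}\tau]$.
\item The function $\alpha^{-1}$ is holomorphic off the ray $[1/(e\tau),\infty)$, is bounded on bounded sets, and has a square-root singularity at $1/(e\tau)$~\cite{Corless}. Use $O(D)$ intervals whose distances to this point halve successively, and a constant on the remaining interval. On each of the former, the Taylor series at the midpoint has remainder $O(2^{-d})$ at degree $d$.
\end{itemize}

For each $j$, evaluate~\eqref{eq:lambert} with these gates and with $I=\{i:t_i\le t_j\}$, and clip the result to $[0,T]$. Call the results \emph{candidates}. The formula has bounded depth and its intermediate values are $2^{O(D)}$. For large enough $C$, if $t^*$ exists, some candidate is therefore within $\rho=\eta/(4(N+n)2^b)$ of it. Next, evaluate $V$ within $\eta/4$ at every candidate. Replace by $T$ each candidate whose computed value is below $1-\eta/2$, and return the minimum. The minimum takes bounded depth, since the indicator of the first smallest entry is a step function of a sum of comparisons.

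A returned time below $T$ has $V\ge1-\eta$. If $t^*$ does not exist, then $V<1$ on $[0,T]$ and we are done. Otherwise, as $V$ is $(N+n)2^b$-Lipschitz, the candidate near $t^*$ is kept. The returned time is then at most $t^*+\rho$, and $V\le1+\eta/4$ up to that time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Y\subset[0,1]^n$ be the grid of spacing $4\epsilon/K$ through the origin. Its cardinality $M$ satisfies $(K/(4\epsilon))^n\le M\le(2K/\epsilon)^n$. For $\sigma\in\{0,1\}^Y$, put
\[
f_\sigma(x)=3+2/\tau+\max_{y\in Y}\ \sigma_y\big(4\epsilon-K\|x-y\|_\infty\big)_+ .
\]
These functions are $K$-Lipschitz and have the required range. Suppose that each is approximated within $\epsilon$ with precision $b$ by a network with at most $L$ hidden layers and size at most $N$. It suffices to prove the stated bound for this $N$, and we may assume $N\le M$. In any capped run on input $y\in Y$, the network for $f_\sigma$ has output above $3+2/\tau+2\epsilon$ exactly when $\sigma_y=1$. There are at most $2^N$ choices of layer sizes and number of pulses. Each has at most $J=N(N+n)$ parameters, namely the weights and the truncated pulse times.

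First, round the parameters towards zero to multiples of $2^{-CD}$, with $C$ large. For given times of the other spikes, this changes each potential by at most $\eta$. The noise-free run of the rounded network, truncated at $T$, is thus a capped run of the original network. Hence the rounded network determines $\sigma$. This gives $2^M\le2^N2^{O(JD)}$, and so
\begin{equation}\label{eq:first}
M=O\big(N^2(b+\log(2M))\big).
\end{equation}

Second, let $L$ be finite, and fix the layer sizes and the number of pulses. Compose the circuits of Lemma~\ref{lem:circuit}, and compare the output with $3+2/\tau+2\epsilon$. The result is a circuit of depth $O(L)$ with $G=(2N)^{O(1)}$ gates. It returns $\sigma_y$ when given $y$ and the parameters of a network of this shape for $f_\sigma$.

We partition the parameter space so that, on each part and for each $y\in Y$, all gates up to depth $r$ are polynomials of degree at most $(CD)^r$ in the parameters. To pass to depth $r+1$, compare the argument of each piecewise polynomial gate at that depth with its breakpoints. On each part, this requires the signs of $O(MGD)$ polynomials of degree at most $(CD)^r$. By Warren's bound, the logarithm of the final number of parts is
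\[
O\Big(\sum_{r\le O(L)}J\big(r\log(CD)+\log(MGD)\big)\Big)=O\big(N^2L^2\log(2bM)\big).
\]
On each part, the $M$ output bits are constant. All $2^M$ vectors $\sigma$ occur among the at most $2^N$ shapes, so $M=O(N^2L^2\log(2bM))$. Together with~\eqref{eq:first} and the bounds on $M$, this proves the theorem.
\end{proof}

\end{document}
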